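# Programmable Clustering with Guarantees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In programmable clustering, a first-order sentence over distance comparisons says which clusterings are acceptable. We ask how good such a sentence can force a clustering to be, if it must accept some $k$-clustering of every finite metric for every $k$. We give one such sentence, independent of $k$, that accepts only 2-approximations for both maximum radius and maximum diameter. No such sentence has a better factor for either objective. For spacing, which single linkage maximizes exactly, the best factor on $n$ points is $\Theta(n)$. The lower bounds need no complexity assumption. On line metrics, each of the three objectives can be enforced exactly.

**Categories and Subject Descriptors:** F.4.1 [Mathematical Logic]: Model theory; I.5.3 [Pattern Recognition]: Clustering

**General Terms:** Algorithms, Theory

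**Keywords:** Clustering; First-order logic; Approximation; Certificates

## 1. INTRODUCTION

One can ask for a clustering by naming an objective function or by listing properties that the answer must have. Gollapudi, Kumar, and Sivakumar [7] formalized the second approach. Their user writes a first-order sentence that can compare distances and test whether two points share a cluster.

Their examples suggest a tension. Globally and locally well-separated clusterings are convincing, but may not exist. Nearest-neighbor supported clusterings always exist, but can be arbitrarily poor. For instance, on the points $0,1,3,4,M,M+1$ with $M$ large, the clusters $\{0,1\}$ and $\{3,4,M,M+1\}$ keep every point with its nearest neighbor. Their maximum diameter is $M-2$, while 4 is possible.

We ask whether this tension is inherent: *how good can an always satisfiable sentence force a clustering to be?* The sentence cannot count clusters or quantify over competing clusterings. The partition must therefore serve as its own proof of near-optimality.

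Three lines of earlier work bear on the question. The first is approximation. Maximum radius and maximum diameter can be approximated within a factor of 2, and doing better is NP-hard [8, 9, 10]. We borrow the certificate behind Gonzalez's algorithm [8], a set of $k+1$ mutually distant points. For fixed $k$, a sentence can name these points with $k+1$ variables. A sentence that works for all $k$ has to recover them from the partition, which does not mark its centers.

The second is verification. Daruki, Thaler, and Venkatasubramanian [4] verify a 2-approximation for $k$-center in a streaming model, and approximate proof-labeling schemes [3] verify approximations in networks. In both, a prover supplies auxiliary information, which our setting lacks. Closer to our question, Aamand et al. [1] show that every metric has, for every $k$, an approximately stable clustering within a constant factor of the $k$-center optimum. Their stability condition uses averages and ratios of distances, which are outside the vocabulary of [7].

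The third is unconditional inapproximability. Atserias and Dawar [2] prove such bounds for fixed-point logic with counting, on problems such as MAX 3SAT and vertex cover. Galhotra, Raychaudhury, and Sintos [6] show that distance comparisons alone give no sublinear approximation for $k$-median or $k$-means. For our three objectives, comparisons do determine the optimal clusterings, so any loss is due to the logic.

We determine the best factor that an always satisfiable sentence in the vocabulary of [7] can guarantee.

| Objective | General metrics | Line metrics |
|---|---|---|
| Maximum radius | exactly 2 | 1 |
| Maximum diameter | exactly 2 | 1 |
| Spacing | $\Theta(n)$ | 1 |

Thus, on the two NP-hard objectives, one fixed sentence matches the best polynomial-time factor (assuming P ≠ NP). On the easy objective, every such sentence loses a linear factor. The main algorithmic step is a local search that rearranges a partition until suitable centers can be recognized from it.

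Our main sentence also accepts only the globally well-separated $k$-clustering whenever one exists, much as a Condorcet method elects the Condorcet winner. We show that, on metrics with ties allowed, no always satisfiable sentence does the same for locally well-separated clusterings.

## 2. MODELS AND DEFINITIONS

Throughout, $(X,d)$ is a finite metric space with $n$ points, and $[m]=\{1,\dots,m\}$. The metric is *tie-free* if different pairs of distinct points have different distances. A *$k$-clustering* $C$ is a partition of $X$ into exactly $k$ nonempty clusters, and $C(x)$ is the cluster of $x$. It is *discrete* if $k=n$.

A *criterion* is a first-order sentence in the vocabulary of [7]. This consists of the same-cluster relation, the comparisons $d(u,v)<d(x,y)$ and $d(u,v)=d(x,y)$, a test for zero distance, and a test for the triangle inequality. On a metric, the last two are equality and the constant true. So a criterion sees only the clustering and the ordering of the distances. It can quantify over a distance by quantifying over a pair of points.

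We recall two criteria from [7]. A clustering is *globally well-separated* if every distance within a cluster is smaller than every distance between clusters. It is *locally well-separated* if $d(x,y)<d(x,z)$ whenever $y\in C(x)$ and $z\notin C(x)$.

**DEFINITION 1 (TOTAL CRITERION, COMPLETION).** *A criterion is* total *if it accepts some $k$-clustering of every metric, for every $1\le k\le n$. A total criterion $\varphi$ is a* completion *of $\psi$ if, whenever a metric has a $k$-clustering satisfying $\psi$, every $k$-clustering of it accepted by $\varphi$ satisfies $\psi$.*

The *radius* of a cluster $A$ is $\min_{z\in X}\max_{x\in A}d(z,x)$, and its *diameter* is $\max_{x,y\in A}d(x,y)$. The radius or diameter of a family of clusters is the largest value among its members; these are to be minimized. The *spacing* of a clustering is the smallest distance between points of different clusters; this is to be maximized.

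**DEFINITION 2 (GUARANTEE).** *Fix an objective. The* ratio *of a $k$-clustering is the factor, at least 1, by which it is worse than the best $k$-clustering. (It is 1 for $k=1$ and $k=n$.) The* guarantee *of a criterion is the supremum of the ratios of all clusterings it accepts. Its* guarantee on $n$ points *is the same supremum over metrics with at most $n$ points.*

We will use the quantity
$$\delta(x,y)=\min_{z\in X}\max\{d(x,z),d(z,y)\}.$$
Its values are distances, comparisons involving it are first-order expressible, and $d/2\le\delta\le d$. A cluster containing $x$ and $y$ has radius at least $\delta(x,y)$. The pigeonhole principle now gives the standard certificate.

**PROPOSITION 3.** *If $k+1$ points have pairwise distances at least $r$, then every $k$-clustering has diameter at least $r$ and radius at least $r/2$.*

We introduce three criteria.

**DEFINITION 4 (WELL-LED).** *Given $C$ and $r>0$, a point $x$ is a* candidate *if*

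*(a) $d(x,y)\le r$ for every $y\in C(x)$, and*

*(b) $d(x,s)\ge r$ for every singleton cluster $\{s\}$ with $s\ne x$.*

*A* leader *is a candidate at distance at least $r$ from every candidate outside its own cluster. The clustering is* well-led *if it is discrete, or if there are a distance $r>0$ and a point $q$ such that every cluster contains a leader at distance at least $r$ from $q$.*

Leaders of different clusters are automatically far apart. So a sentence can ask for one in each cluster without coordinating the choices.

**DEFINITION 5 (PADDED).** *Given $C$ and $\rho>0$, a point $p$ is* interior *if every point at distance less than $\rho$ from $p$ lies in $C(p)$. The clustering is* padded *if it is discrete, or if there is a distance $\rho>0$ such that every cluster $A$ contains points $p,q$ with the following properties:*

*(a) $p$ is interior, and $q$ is a farthest point of $A$ from $p$;*

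*(b) every other cluster has an interior point at distance at least $d(p,q)$ from $q$;*

*(c) some $y\in X$ has $\delta(q,y)\le\rho$ and $d(p,q)\le d(q,y)$.*

**DEFINITION 6 (GAPLESS).** *A clustering with spacing $\sigma$ is* gapless *if, for all distinct $x,y$ in a common cluster, that cluster contains $u,v$ with $d(x,u)<d(x,y)\le d(x,v)$ and $d(u,v)\le\sigma$. The clustering with one cluster is also gapless.*

Each definition translates directly into a single first-order sentence that mentions neither $k$ nor $n$.

## 3. ALGORITHMS

For each criterion, we prove totality by giving an algorithm, and then bound the ratio of every accepted clustering.

### 3.1 Well-led clusters

The obstacle is that an intended center may lie close to an unintended candidate in another cluster. We either move that candidate to a cluster where it is no longer a candidate, or use it to merge clusters. The clusters saved by merging are then spent on singletons.

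**THEOREM 7.** *For every metric and every $1\le k\le n$, a well-led $k$-clustering exists and can be found in time $O(n^6)$.*

PROOF. Assume $k<n$. A *state* consists of a distance $r>0$, a partition into at most $k$ clusters, and a designated *center* in each cluster, such that

(i) every point is at distance at most $r$ from its center;

(ii) distinct centers are at distance at least $r$.

Every center is a candidate: condition (a) is (i), and condition (b) follows from (ii), because the point of a singleton cluster is a center.

Start with one cluster, any center, and $r$ equal to the largest distance. Repeatedly apply the first applicable rule below.

*Shrink.* If every point is at distance less than $r$ from some center, assign each point to a nearest center. Lower $r$ to the largest distance from a point to its center. The new value is positive because there are fewer than $n$ centers.

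If this rule does not apply, fix a point $q$ at distance at least $r$ from all centers.

*Split.* If there are fewer than $k$ clusters, remove $q$ from its cluster and make it a singleton cluster with center $q$.

*Stop.* If every center is a leader, stop. There are exactly $k$ clusters, and $r$ and $q$ show that the clustering is well-led.

If none of these applies, some candidate $w$ is at distance less than $r$ from a center outside $C(w)$. Let $N$ be the set of all centers outside $C(w)$ at distance less than $r$ from $w$. By (ii), $w$ is not a center, so $C(w)$ is not a singleton. By condition (b) for $w$, no $C(z)$ with $z\in N$ is a singleton.

*Transfer.* If some $z\in N$ has a point $y\in C(z)$ with $d(w,y)>r$, move $w$ to $C(z)$.

*Merge.* Otherwise, unite $C(w)$ with all $C(z)$ for $z\in N$, and make $w$ the only center of the union.

Shrink and Split clearly preserve (i) and (ii). Transfer does so because $d(w,z)<r$. For Merge, all of $C(w)$ is within $r$ of $w$ since $w$ is a candidate, and the other merged clusters are within $r$ of $w$ since Transfer did not apply. The remaining centers are outside $N$, so they are at distance at least $r$ from $w$.

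It remains to bound the number of steps. There are $O(n^2)$ values of $r$, so consider a period in which $r$ is fixed.

Let $\nu$ be the number of non-singleton clusters. Split and Transfer do not increase $\nu$. Merge lowers both $\nu$ and the number of clusters by $|N|\ge1$. Hence the merges in the period remove at most $k$ clusters in total. There are therefore at most $k$ merges and at most $2k$ splits.

Let $f$ be the number of pairs that share a cluster and are at distance more than $r$. Transfer increases $f$, because $w$ was in no such pair before the move and is in at least one afterwards. Merge does not decrease $f$, and Split decreases it by less than $n$. So there are at most $\binom n2+2kn$ transfers.

In all there are $O(n^4)$ steps, and each takes time $O(n^2)$. □

**THEOREM 8.** *Every well-led clustering has ratio at most 2 for both radius and diameter. Moreover, being well-led is a completion of being globally well-separated.*

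PROOF. Let $C$ be a well-led $k$-clustering, where we may assume $k<n$. Take $r$ and $q$ as in Definition 4, and choose in each cluster a leader at distance at least $r$ from $q$. These leaders and $q$ are $k+1$ points with pairwise distances at least $r$. Since $C$ has radius at most $r$ and diameter at most $2r$, Proposition 3 gives the first claim.

Now let $G$ be a globally well-separated $k$-clustering. Two of the $k+1$ points share a cluster of $G$, so all distances between clusters of $G$ exceed $r$. Each cluster of $C$ lies within distance $r$ of its leader, and hence inside a cluster of $G$. Both partitions have $k$ clusters, so $C=G$. □

### 3.2 Padded clusters

Theorem 8 controls only the widest cluster. The next criterion controls every subfamily of clusters, at the price of a larger constant for diameter.

**THEOREM 9.** *For every metric and every $1\le k\le n$, a padded $k$-clustering exists and can be found in polynomial time. If $S$ consists of any $j$ clusters of a padded clustering, then every partition of their union into $j$ clusters has at least half the radius of $S$ and at least a quarter of the diameter of $S$.*

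PROOF. Assume $k<n$. We run the farthest-first traversal of [8] on $\delta$. Choose $p_1$ arbitrarily, and choose $p_{i+1}$ to maximize $\min_{h\le i}\delta(p_{i+1},p_h)$. Put $\rho=\max_x\min_{i\le k}\delta(x,p_i)>0$. The successive maxima do not increase, so $p_1,\dots,p_k$ have pairwise $\delta$-values at least $\rho$.

Assign every point to a $d$-nearest point among $p_1,\dots,p_k$. No point is at distance less than $\rho$ from two of them, so each $p_i$ is interior. In the cluster of $p_i$, take $p=p_i$ and a farthest point $q$. Property (b) holds by the assignment. For (c), let $y$ be a $\delta$-nearest point to $q$ among $p_1,\dots,p_k$.

Now take any non-discrete padded clustering. Let $A$ have the largest radius in $S$, take $p,q$ for $A$ as in Definition 5, and put $R=d(p,q)$. Then $S$ has radius at most $R$ and diameter at most $2R$, so we may assume $R>0$. By (c), $R\le2\rho$.

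Consider $p$, $q$, and the interior point given by (b) in each other cluster of $S$. Interior points of different clusters have $\delta\ge\rho\ge R/2$. The point $q$ is at distance at least $R$ from the others, so these pairs also have $\delta\ge R/2$. Any partition into $j$ clusters puts two of these $j+1$ points together. Its radius, and hence its diameter, is at least $R/2$. □

### 3.3 Gapless clusters

Single linkage produces clusters connected by short edges. Connectivity is not first-order expressible, so Definition 6 keeps only a consequence of it.

**THEOREM 10.** *For every metric and every $1\le k\le n$, single linkage produces a gapless $k$-clustering. For $1<k<n$, every gapless $k$-clustering has ratio at most $n-k$ for spacing.*

PROOF. Let $k>1$, and delete $k-1$ heaviest edges of a minimum spanning tree. The distance between two points is at least the length of every edge on their tree path. So the spacing $\sigma$ is at least the length of every retained edge. Given distinct $x,y$ in one cluster, let $v$ be the first point on the tree path from $x$ to $y$ with $d(x,v)\ge d(x,y)$, and let $u$ be its predecessor. These points satisfy Definition 6.

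Conversely, take a gapless clustering and a point $x$. Let $t'<t=d(x,y)$ be consecutive values among the distances from $x$ to points of $C(x)$. With $u,v$ as in the definition,
$$t\le d(x,v)\le d(x,u)+\sigma\le t'+\sigma.$$
A cluster has at most $n-k+1$ points, so its diameter is at most $(n-k)\sigma$. Any other $k$-clustering separates two points of some cluster, and so has spacing at most $(n-k)\sigma$. □

## 4. LOWER BOUNDS

Theorem 7 shows that a criterion can exploit information stored in the choice of clustering. To prevent this, we build metrics with only one good clustering. A total criterion that rejects it must accept a bad one. A criterion that accepts it also accepts a bad clustering of an indistinguishable metric.

We use two standard facts about Ehrenfeucht–Fraïssé games [11]. If Duplicator wins the $\ell$-round game on two structures, they satisfy the same sentences of quantifier rank at most $\ell$. Also, for each $\ell$, Duplicator wins on any two sufficiently long finite linear orders, even with successor, first, and last in the vocabulary.

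### 4.1 Two families of metrics

The construction adapts the classical reduction from the parity of a linear order to connectivity (see [11]).

For $m,b\ge2$, the graph $W(m,b)$ has vertices $(i,t,j)\in[m]\times[3]\times[b]$. For each $(i,t)$, the vertices $(i,t,1),\dots,(i,t,b)$ form a path, called a *segment*. Let $\pi$ exchange 2 and 3 and fix 1. The remaining edges, called *links*, join

- $(i,t,b)$ to $(i+1,\pi(t),1)$, for $i<m$ and $t\in[3]$;
- $(1,1,1)$ to $(1,2,1)$;
- $(m,1,b)$ to $(m,2,b)$.

The first kind of link forms three tracks, running from $(1,t,1)$ to $(m,\pi^{m-1}(t),b)$. So for even $m$ the graph is a single path. For odd $m$ it is a cycle of $2m$ segments through $(1,1,1)$, together with a path of $m$ segments starting at $(1,3,1)$.

We define two metrics, each with a *canonical clustering*.

**The metric $P(m,b,\mu)$, for $1<\mu<2$.** The points are the vertices of $W(m,b)$. The *special edge* from $(1,1,1)$ to $(1,1,2)$ has distance $\mu$, other edges have distance 1, and non-edges have distance 2. The canonical clusters are the $3m$ segments.

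**The metric $Q(m,s,L)$, for integers $1\le s<L$.** Give the edges of $W(m,L)$ length 1, and attach a new point $o$ to $(1,3,1)$ by a link of length $s$. The distance is the minimum of $L$ and the shortest-path length. The canonical clusters are $\{o\}$ and its complement.

Each end of a segment meets at most one link. A simple path using two links therefore crosses a whole segment, and in $Q$ it has length more than $L$. Hence:

(∗) *A distance in $Q$ is the minimum of $L$ and the lengths of the simple paths between the two points that use at most one link.*

Next we remove ties. Order the points lexicographically, with $o$ first, and list the pairs lexicographically as $e_1,\dots,e_R$. Put
$$d_\varepsilon(e_h)=d(e_h)+\varepsilon(1+h/R).$$
The added term lies in $[\varepsilon,2\varepsilon]$, so $d_\varepsilon$ is a metric. For all small $\varepsilon>0$ it is tie-free, and it orders pairs first by $d$ and then lexicographically.

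For $P$ and $Q$, acceptance will always refer to this ordering. In $P$ the ordering does not depend on $\mu$. Ratios in $d_\varepsilon$ tend to ratios in $d$ as $\varepsilon\to0$, so we may compute in $d$ when bounding a guarantee from below.

**LEMMA 11.** *For every criterion $\varphi$ there is an even $m\ge2$ with the following property. In either family, and for all values of the other parameters, $\varphi$ accepts the canonical clustering for $m$ if and only if it does so for $m+1$.*

PROOF. Let $\ell$ be the quantifier rank of $\varphi$. Choose an even $m$ such that Duplicator wins the $\ell$-round game on $[m]$ and $[m+1]$ with order, successor, first, and last. In the game on the metrics, she answers $o$ by $o$. She answers $(i,t,j)$ by $(i',t,j)$, where $i'$ is her answer to $i$ in the game on the orders.

This preserves the lexicographic order and the canonical clustering. It also preserves whether two points share a segment, which ends of their segments are linked to each other or to $o$, and whether they form the special edge. These data and the coordinates $j$ determine the unperturbed distance, by definition in $P$ and by (∗) in $Q$. So all comparisons of perturbed distances are preserved. □

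### 4.2 Radius and diameter

**THEOREM 12.** *Every total criterion has guarantee at least 2 for radius and at least 2 for diameter. This holds even if totality and the guarantee refer only to tie-free metrics.*

PROOF. Take $m$ from Lemma 11 and put $k=3m$. Use $b=2$ for diameter and $b=3$ for radius, and call the relevant objective the *cost*.

The graph $W(m,b)$ is a path with $bk$ vertices. A cluster of diameter less than 2 is a clique of this path, and a cluster of radius less than 2 lies in a closed neighborhood. So a $k$-clustering of cost less than 2 must cut the path into $k$ subpaths of $b$ vertices each. Thus the canonical clustering of $P(m,b,\mu)$ has cost $\mu$, and every other $k$-clustering has cost 2.

If the criterion rejects the canonical clustering, it accepts one with ratio $2/\mu$. Let $\mu\to1$.

Otherwise it also accepts the canonical clustering of $P(m+1,b,\mu)$, which has cost $\mu$. Here the special edge lies on the cycle. Deleting it leaves two paths, and the number of vertices in each is divisible by $b$. Cutting them into subpaths of $b$ vertices gives $3(m+1)$ clusters of cost 1. So the accepted clustering has ratio $\mu$. Let $\mu\to2$. □

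### 4.3 Spacing

The same dilemma in $Q(m,s,L)$ gives ratio $\min\{s,L/s\}$, which is only $O(\sqrt n)$. To get a linear bound, we show that a criterion gives the same verdict over a wide range of $s$. We can then choose $s$ after seeing the verdict.

**THEOREM 13.** *Suppose that a criterion $\varphi$ accepts some 2-clustering of every tie-free metric with at least two points. Then there is $c>0$, depending on $\varphi$, such that its guarantee for spacing on $n$ points is at least $cn$ for all large $n$. This holds even over 2-clusterings of tie-free metrics.*

PROOF. Fix $m$ from Lemma 11. Let $T$ be the set of pairs $(s,L)$ for which $\varphi$ accepts the canonical clustering of $Q(m,s,L)$.

We claim that $T$ is definable in Presburger arithmetic, that is, in $(\mathbb N,+,<)$. Since $m$ is fixed, a point is either $o$ or one of finitely many segment names together with an integer $j\in[L]$. For fixed segment names, (∗) expresses a distance as a minimum of boundedly many terms. Each term is $|j-j'|$ or an integer affine function of $j,j',s,L$. The lexicographic order and the canonical clustering are also definable. Substituting these definitions into $\varphi$ proves the claim.

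By Presburger's quantifier elimination (see [5]), $T$ is a Boolean combination of finitely many linear congruences and inequalities $\alpha s+\beta L+\gamma>0$ with integer coefficients. Choose $M\ge2$ divisible by every modulus and larger than every $|\alpha|+|\gamma|$. Call $(s,L)$ *admissible* if $s$ and $L$ are positive multiples of $M$ and $L\ge Ms$.

Each congruence has a constant truth value on admissible pairs, and so does each inequality. Indeed, if $\beta\ne0$, then $|\alpha s+\gamma|<Ms\le L$, so the sign of $\beta$ decides it. If $\beta=0$ and $\alpha\ne0$, then $|\gamma|<s$, so the sign of $\alpha$ decides it. Otherwise it has no variables. Hence $T$ contains either all admissible pairs or none.

Let $L=M^2h$ for a positive integer $h$.

Suppose $T$ contains none, and take $s=Mh$. Then $\varphi$ accepts a non-canonical 2-clustering of $Q(m,s,L)$. This clustering splits the connected graph $W(m,L)$, so its spacing is 1. The canonical clustering has spacing $s$, so the ratio is at least $Mh$.

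Suppose $T$ contains all, and take $s=M$. By Lemma 11, $\varphi$ accepts the canonical clustering of $Q(m+1,s,L)$, whose spacing is $M$. Separating the cycle from the other points gives spacing $L$. Again the ratio is at least $Mh$.

Both metrics have at most $3(m+1)M^2h+1$ points, and $m$ and $M$ depend only on $\varphi$. □

### 4.4 Locally well-separated clusters

Theorem 8 gives a completion of the global separation criterion. The local one has none. Unlike the preceding two proofs, this proof uses ties.

**THEOREM 14.** *No criterion is a completion of being locally well-separated.*

PROOF. Let $\varphi$ be total, with quantifier rank at most $\ell\ge1$, and put $h=28\ell$. Let $X$ consist of four groups of $2h+1$ points, with distance 1 within a group and 2 between groups.

In a locally well-separated clustering, a cluster that meets two groups must be all of $X$. A cluster that contains two points of a group must contain the whole group. So the number of clusters is either 1 or $4+2hj$, where $j$ groups are broken into singletons. Put $k=3h+4$, and let $C$ be a $k$-clustering accepted by $\varphi$. Then $C$ is not locally well-separated.

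If $g$ clusters of $C$ have at most two points, then $8h+4\ge g+3(k-g)$, so $g>14\ell$. The *type* of such a cluster is the multiset of the groups of its points. There are 14 types, so some type occurs at least $\ell$ times. Add $h$ new clusters of this type, enlarging the groups accordingly. This gives a metric $X'$ and a clustering $C'$ with $4h+4$ clusters.

Duplicator wins the $\ell$-round game on $(X,C)$ and $(X',C')$. Outside the clusters of the chosen type, she copies Spoiler's move. When Spoiler first enters a cluster of that type, she pairs it with an unused one on the other side by a group-preserving bijection, and follows that bijection afterwards. Hence $\varphi$ accepts $C'$.

The triple that violates local separation in $C$ still does so in $C'$. But at least two groups were not enlarged. Breaking two such groups into singletons and keeping the other two whole gives a locally well-separated clustering of $X'$ with $2(2h+1)+2=4h+4$ clusters. So $\varphi$ is not a completion. □

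## 5. ALGORITHMS FOR LINE METRICS

A *line metric* is a finite subset $x_1<\dots<x_n$ of the real line with the usual distance. Here no approximation is needed.

**THEOREM 15.** *For each of radius, diameter, and spacing, there is a criterion that accepts only optimal clusterings, and that accepts some $k$-clustering of every line metric for every $1\le k\le n$. On a line metric, such a clustering can be found in polynomial time.*

PROOF. Our criteria accept the clusterings with $k=1$ and $k=n$ outright, so assume $1<k<n$.

**Radius and diameter.** Let $c=\delta$ for radius and $c=d$ for diameter, and again call the objective the cost. Given distinct $u,v$ in one cluster, *mark* $u$, $v$, and the points farthest from $u$ in each other cluster. The criterion asks for $u,v$ such that every cluster has cost at most $c(u,v)$, and $c(x,y)\ge c(u,v)$ for all distinct marked $x,y$. There are at least $k+1$ marked points, so an accepted clustering is optimal.

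On a line, $c(x_i,x_j)$ is the cost of the interval $\{x_i,\dots,x_j\}$, and it is monotone under inclusion of intervals. Let $r>0$ be the optimal cost. Define two greedy sequences:

- $a_1=1$, and $a_{i+1}$ is the least index above $a_i$ with $c(x_{a_i},x_{a_{i+1}})>r$. If there is none, this term and all later ones are $n+1$.
- $b_1=n$, and $b_{i+1}$ is the greatest index below $b_i$ with $c(x_{b_{i+1}},x_{b_i})\ge r$. If there is none, this term and all later ones are 0.

We have $a_{k+1}=n+1$, since otherwise $k+1$ points would have pairwise $c$-values above $r$. We have $b_{k+1}\ge1$, since otherwise at most $k$ intervals of cost below $r$ would cover $X$.

So the inequality $a_{j+1}>b_{k-j+1}$ fails for $j=0$ and holds for $j=k$. For the least $j$ for which it holds,
$$a_j\le b_{k-j+2}<b_{k-j+1}<a_{j+1}.$$
Put $u=x_{a_j}$ and $v=x_{b_{k-j+1}}$. By monotonicity and the definitions of the two sequences, $c(u,v)=r$.

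Take as clusters the index intervals $[a_i,a_{i+1})$ for $i<j$, the interval $[a_j,b_{k-j+1}]$, and the intervals $(b_{i+1},b_i]$ for $i\le k-j$. These are $k$ clusters of cost at most $r$. The marked indices are $a_1,\dots,a_j,b_{k-j+1},\dots,b_1$. Consecutive marked points have $c$-value at least $r$, and by monotonicity so do all marked pairs. So the clustering is accepted. To find it, try each of the $O(n^2)$ distances as $r$.

**Spacing.** Let $\sigma$ be the spacing. The criterion asks that, whenever $x,y$ share a cluster and $d(x,y)>\sigma$, some $z$ in that cluster has $\max\{d(x,z),d(z,y)\}<d(x,y)$.

By induction on $d(x,y)$, any two points of a cluster are then joined by a path with steps of length at most $\sigma$. Every other $k$-clustering separates the ends of one such step, so an accepted clustering is optimal. On a line, cut $k-1$ largest gaps between consecutive points. Two points of a resulting cluster at distance more than $\sigma$ are not consecutive, and any point between them serves as $z$. □

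## 6. CONCLUSIONS

A single first-order sentence can be satisfiable for every metric and every $k$, and still accept only 2-approximations for radius and diameter. This factor is optimal, while for spacing a linear loss is unavoidable. Our lower bounds concern the basic vocabulary of [7], and additional numerical relations on distances might change them. We also do not know whether the factor 4 for the diameter of subfamilies in Theorem 9 can be lowered to 2 by another total criterion, or how few quantifier alternations suffice for a constant guarantee.
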